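\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{cor}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{example}{\sc Example}
\newtheorem{definition}{\sc Definition}
\newtheorem{remark}{\sc Remark}

\title{\bf\Large Paths to Stability in Many-to-One Matching with Responsive Couples and Setwise Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks whether a market with couples can find a stable matching by satisfying one block at a time. Couples and hospitals have responsive preferences in the sense of Khare, Roy and Storcken. A hospital may replace two doctors by a couple, so a stable matching need not exist. First, we give an example in which a stable matching exists but is out of reach. Next, we prove that a path of polynomial length leads from every matching to a stable one if, at some stable matching, no full hospital's lowest-ranked doctor has an acceptable spouse who would rather work there. The same conclusion holds under extreme-altruism and under aversion to couple diversity. Finally, we let each doctor also apply as a single would, even against her spouse, and we let the coalitions in any family closed under subsets deviate. Whenever some matching is immune to all these moves, a path of polynomial length leads from every matching to such a matching.
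\end{abstract}

\section{Introduction}

\subsection{Background of the problem}
Stability is often used to predict the outcome of a market that has no clearinghouse. Roth and Vande Vate \cite{RV} justified this for marriage markets: from any matching, one can reach a stable matching by satisfying blocking pairs one after another. Diamantoudi, Miyagawa and Xue \cite{DMX} proved the same for roommate markets with strict preferences that have a stable matching. Kojima and \"Unver \cite{KU} obtained paths to pairwise stability in many-to-many markets with one substitutable and one responsive side.

For couples, the closest work is that of Klaus and Klijn \cite{KK}. In a model with one post per hospital, they showed that paths to stability exist when couples have weakly responsive preferences. On that domain a stable matching always exists. They also showed that, outside it, a stable matching may exist without being reachable.

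Recently, Khare, Roy and Storcken \cite{KRS} let a hospital with several posts evaluate a couple as a set. They showed that a stable matching may then fail to exist although all preferences are responsive. They also gave two conditions, \emph{extreme-altruism} of couples and \emph{aversion to couple diversity} of hospitals, each of which restores existence.

\subsection{Motivation of the problem}
The nonexistence in \cite{KRS} comes from a cycle. A highly ranked doctor accepts a worse job so that the hospital will also hire her low-ranked spouse. One of the two dismissed doctors then replaces the spouse, and the highly ranked doctor leaves. The other dismissed doctor returns, and the couple can start again.

This cycle also occurs in markets that do have a stable matching, and it can begin at the outcome of deferred acceptance. It is therefore natural to ask whether such a market can be trapped in a cycle forever. The results above do not answer this question. The couple's block cannot be split into two individual blocks, and a path to pairwise stability may end exactly where the cycle begins.

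\subsection{Contribution of the paper}
We show that, if a stable matching exists, joint applications alone never trap the market. A trap also requires two spouses who compete for the last post of a hospital. Call a hospital \emph{contested} if it is full and its lowest-ranked doctor has an acceptable spouse who would rather work there.

Theorem \ref{t1} says that if some stable matching has no contested hospital, then a path of polynomial length leads from every matching to a stable one. The path uses only the blocks of \cite{KRS}. Example \ref{e2} shows that the conclusion can fail with one contested hospital. Theorem \ref{t2}, which adapts the approach of \cite{KK}, gives the same conclusion under either condition of \cite{KRS}, whether or not hospitals are contested.

Theorem \ref{t3} concerns markets in which a doctor may also apply on her own, even at her spouse's expense. Here we allow deviations by any family of coalitions that is closed under subsets, including the family of all coalitions. If any matching is immune to all permitted moves, then a path of polynomial length leads from every matching to such a matching. Thus Theorems \ref{t1} and \ref{t3} go beyond \cite{KK} and \cite{KU} in two respects: the final matching withstands setwise blocks, and the domain of preferences does not guarantee existence.

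We take from \cite{DMX} the idea of steering a path by a fixed stable matching. Two further ingredients are needed. A couple's block can reduce the overlap with the fixed matching, so we use a different measure of progress. For large coalitions, we show that a smallest deviation from a pairwise stable matching can be undone by individual moves, and we interrupt this process at a suitable moment.

\subsection{Organization of the paper}
Section \ref{s2} sets out the model, and Section \ref{s3} gives two examples. Sections \ref{s4}, \ref{s5} and \ref{s6} prove the three theorems. Section \ref{s7} discusses their limits.

\section{The framework}\label{s2}
The model is that of \cite{KRS}, except that we also allow capacity one. There is a finite set $H$ of hospitals, with capacities $\kappa_h\geq 1$, and a finite set $D$ of doctors. The doctors are partitioned into singles and couples, which we call \emph{households}. The symbol $\lambda$ stands for unemployment.

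\subsection{Matching}
\begin{definition}
A \emph{matching} is a map $\mu:D\to H\cup\{\lambda\}$ such that, for each $h\in H$, the set $\mu(h)$ of doctors mapped to $h$ has at most $\kappa_h$ elements. Hospital $h$ is \emph{full} if $|\mu(h)|=\kappa_h$, and has a \emph{vacancy} otherwise.
\end{definition}

\subsection{Preferences}
We write $P_i$ for the strict preference of agent $i$ and $R_i$ for the weak one. Each doctor linearly orders $H\cup\{\lambda\}$. Each couple linearly orders $(H\cup\{\lambda\})^2$. This order is \emph{responsive}: the couple gains when one member gains and the other stays in place.

Each hospital $h$ has a set $D_h$ of acceptable doctors, and linearly orders the subsets of $D_h$ of size at most $\kappa_h$. Its order on singletons is its ranking of doctors, with rank $1$ the best. The order is \emph{responsive}: every nonempty set is preferred to $\emptyset$, and adding the same new acceptable doctor to two sets, within capacity, does not change their comparison. A set containing an unacceptable doctor is worse than $\emptyset$.

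It follows that a hospital gains by filling a vacancy with an acceptable doctor, and by replacing a doctor with a better one. Also, its comparison of two acceptable sets $X$ and $Y$ depends only on $X\setminus Y$ and $Y\setminus X$. We call this last property \emph{independence}. All preferences in this paper are responsive.

\subsection{Stability}
Hospital $h$ \emph{prefers} a set $T$ to $\mu(h)$ if there is $W\subseteq\mu(h)\setminus T$ such that $(\mu(h)\setminus W)\cup T$ is within capacity and is better for $h$ than $\mu(h)$. We call $W$ a \emph{dismissal set}.

\begin{definition}\label{block}
A household $c$ \emph{blocks} $\mu$ with an assignment $\alpha$ of its members to $H\cup\{\lambda\}$ if
\begin{itemize}
\item[(i)] $\alpha\,P_c\,\mu(c)$, and
\item[(ii)] each $h\in H$ to which $\alpha$ sends a doctor outside $\mu(h)$ prefers the set $T=\alpha^{-1}(h)$ to $\mu(h)$.
\end{itemize}
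A hospital blocks $\mu$ if it employs an unacceptable doctor. A matching without blocks is \emph{stable}.
\end{definition}

When one spouse already works at $h$ and the other wishes to join her, condition (ii) requires a vacancy or the dismissal of a third doctor. This agrees with \cite[Remark 1]{KRS}.

\subsection{Paths}
A \emph{step} satisfies one block. A blocking hospital dismisses its unacceptable doctors. If a household blocks, it receives $\alpha$, each hospital in (ii) chooses a dismissal set, and the dismissed doctors outside the household become unemployed. Nobody else moves. A \emph{path} is a sequence of steps.

A step is \emph{frugal} if each dismissal set consists of the lowest-ranked doctors of $\mu(h)\setminus T$, and of just as many as are needed to bring $\mu(h)\cup T$ within capacity. The step of a blocking hospital counts as frugal.

After at most $|H|$ steps no hospital employs an unacceptable doctor, and later steps preserve this. \emph{From now on we consider only such matchings.} By responsiveness, each of their blocks can be satisfied frugally.

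\begin{definition}
Doctor $d$ has a \emph{claim} on $h\in H\cup\{\lambda\}$ at $\mu$ if $h\,P_d\,\mu(d)$ and either $h=\lambda$, or $d\in D_h$ and $h$ has a vacancy or employs a doctor ranked below $d$. A matching without claims is \emph{pairwise stable}.
\end{definition}

Pairwise stability is the usual stability of the market in which all doctors are single. We call a block \emph{solo} if only one member of the household changes position. We call it \emph{joint} if two spouses join a hospital at which neither works.

\begin{remark}\label{solo}
A claim of $d$ on $h$ gives a solo block, unless $h$ is full and the only doctor there who ranks below $d$ is her spouse.
\end{remark}

The next lemma describes the blocks behind the examples in \cite{KRS}.

\begin{lemma}\label{joint}
Suppose $\mu$ has no solo block, and couple $c$ has a joint block at $h$. Then $h$ is full. Moreover, we can write $c=\{f,m\}$ so that, for the two lowest-ranked doctors $w_1,w_2$ of $\mu(h)$,
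\[
f\,P_h\,w_1\,P_h\,w_2\,P_h\,m,\qquad \{f,m\}\,P_h\,\{w_1,w_2\},\qquad \mu(f)\,P_f\,h .
\]
\end{lemma}

\begin{proof}
By responsiveness some member, say $m$, prefers $h$ to his position. By Remark \ref{solo}, $h$ is full and ranks $m$ below all of $\mu(h)$. The frugal dismissal set is $\{w_1,w_2\}$, so $\{f,m\}P_h\{w_1,w_2\}$. Since $w_2P_hm$, this forces $fP_hw_1$. As $f$ has no solo block, $\mu(f)P_fh$.
\end{proof}

\section{A stable matching need not be reachable}\label{s3}
In the first example, a couple's block leads the market to stability. In the second, the market is trapped. Table \ref{tab} lists acceptable partners in decreasing order.\footnote{To have capacity two everywhere, as in \cite{KRS}, give each hospital of capacity one a second post. Fill it with a new single who ranks that hospital first and whom it values above any set of other doctors. Such a doctor never moves.}

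In both examples $\kappa_h=2$, and the other capacities are one. Hospital $h$ ranks sets by total value, where $s,f,d_1,d_2,m$ have values $16,8,4,2,1$. Doctor $f$ ranks $\lambda$ first. The couple $\{f,m\}$ compares assignments first by the position of $m$, so it prefers $(h,h)$ to $(\lambda,\lambda)$.

\begin{table}[!hbt]
\centering
\begin{tabular}{cccccc|cccccccc}
\hline
\multicolumn{6}{c|}{Example \ref{e1}}&\multicolumn{8}{c}{Example \ref{e2}}\\
$P_h$&$P_g$&$P_s$&$P_{d_1}$&$P_{d_2}$&$P_m$&$P_h$&$P_a$&$P_g$&$P_{d_1}$&$P_{d_2}$&$P_m$&$P_x$&$P_y$\\
\hline
$s$&$d_2$&$g$&$h$&$h$&$h$&$f$&$x$&see&$h$&$a$&$h$&$g$&$g$\\
$f$&$s$&$h$&&$g$&&$d_1$&$d_2$&text&&$h$&&$a$&\\
$d_1$&&&&&&$d_2$&&&&&&&\\
$d_2$&&&&&&$m$&&&&&&&\\
$m$&&&&&&&&&&&&&\\
\hline
\end{tabular}
\caption{Individual preferences.}\label{tab}
\end{table}

\begin{example}\label{e1}
Let $H=\{h,g\}$ and $D=\{s,d_1,d_2,f,m\}$. Doctor-proposing deferred acceptance places $d_1,d_2$ at $h$ and $s$ at $g$. The couple blocks jointly at $h$. After this step, let $d_2$ replace $s$ at $g$, let $s$ replace $m$ at $h$, let $f$ resign, and let $d_1$ return to $h$. The resulting matching, with $s,d_1$ at $h$ and $d_2$ at $g$, is stable.
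\end{example}

\begin{example}\label{e2}
Let $H=\{h,a,g\}$ and $D=\{d_1,d_2,f,m,x,y\}$, where $\{x,y\}$ is a second couple and $D_g=\{x,y\}$. We consider two versions.
\begin{itemize}
\item[(A)] $xP_gy$, and $\{x,y\}$ compares assignments first by the position of $y$.
\item[(B)] $yP_gx$, and $\{x,y\}$ compares assignments first by the position of $x$.
\end{itemize}
Let $\nu(g)=\{x\}$, $\nu(a)=\{d_2\}$ and $\nu(h)=\{d_1,m\}$. Every doctor but $y$ has her first choice, so a block must send $y$ to $g$. In (A), $g$ will not replace $x$ by $y$. In (B), the couple gains only if $x$ also stays at $g$, which is infeasible. Hence $\nu$ is stable.

Now start from a matching with $y$ at $g$ and $x$ at $a$. No other doctor can displace them, and a block by their couple must send $x$ to $g$. In (A), the couple gains only if $y$ also stays at $g$. In (B), $g$ will not replace $y$ by $x$. So $x$ and $y$ never move.

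What remains is the market of \cite[Example 2]{KRS}, which has no stable matching. Indeed, if $f$ is employed, she resigns. If $m$ is at $h$, then $d_1$ or $d_2$ blocks. If both $f$ and $m$ are unemployed, they block jointly at $h$. Thus no path from our starting matching reaches a stable one.
\end{example}

\section{A condition on stable matchings for convergence}\label{s4}
In view of Example \ref{e2}, we look at competition between spouses for the last post of a hospital.

\begin{definition}
Hospital $h$ is \emph{contested} at $\nu$ if it is full and the lowest-ranked doctor of $\nu(h)$ has a spouse $y\in D_h$ with $h\,P_y\,\nu(y)$. A matching is \emph{uncontested} if no hospital is contested at it.
\end{definition}

The stable matching found in Example \ref{e1} is uncontested. In Example \ref{e2}, only $g$ is contested at $\nu$. The two versions show that a contest can cause a trap whichever spouse the hospital prefers. The following theorem says that a market with an uncontested stable matching has no trap.

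\begin{theorem}\label{t1}
Suppose an uncontested stable matching exists. Then from every matching, a path of $O(|D|^4|H|^2)$ frugal steps leads to a stable matching.
\end{theorem}

We prepare the proof with four lemmas. Fix an uncontested stable matching $\nu$. By stability, $\nu(d)R_d\lambda$ for all $d$. At a matching $\sigma$, we call doctor $d$
\begin{itemize}
\item \emph{settled} if $\sigma(d)=\nu(d)$,
\item \emph{low} if $\nu(d)P_d\sigma(d)$, and \emph{high} if $\sigma(d)P_d\nu(d)$,
\item \emph{inferior} if she works at a hospital $h$ that is full at $\nu$ and ranks her below every doctor of $\nu(h)$.
\end{itemize}
An inferior doctor is never settled.

\begin{lemma}\label{high}
A high doctor $u$ is inferior. Moreover, she is not the spouse of the lowest-ranked doctor of $\nu(h)$, where $h=\sigma(u)$.
\end{lemma}

\begin{proof}
We have $hP_u\nu(u)R_u\lambda$, so $h\in H$ and $u\in D_h$. By Remark \ref{solo}, $h$ is full at $\nu$. Let $w$ be the lowest-ranked doctor of $\nu(h)$. As $h$ is not contested, $u$ is not the spouse of $w$. Remark \ref{solo} now gives $wP_hu$.
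\end{proof}

We say that a low doctor $d$ \emph{can be settled} if one or two frugal steps have the following net effect: $d$ moves to $\nu(d)$, at most one inferior doctor becomes unemployed, and nothing else changes. A matching is \emph{closed} if no low doctor can be settled. Settling a doctor increases the number of settled doctors. So from any matching $\tau$, settling doctors in any order gives a closed matching $\bar\tau$ within $2|D|$ steps.

Our next lemma is a counting argument of the kind used for the rural hospitals theorem (see \cite{RS}).

\begin{lemma}\label{balance}
Let $\sigma$ be closed. Then every unsettled doctor is employed at both $\sigma$ and $\nu$. For each $h\in H$, the sets $\sigma(h)$ and $\nu(h)$ contain equally many low doctors and equally many high doctors. In particular, $|\sigma(h)|=|\nu(h)|$.
\end{lemma}

\begin{proof}
Let $d$ be low and $h=\nu(d)$. Then $d$ can be settled in each of three cases.
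\begin{itemize}
\item[(a)] $h=\lambda$, or $h$ has a vacancy. One solo block suffices.
\item[(b)] $h$ is full and employs a high doctor $u$ who is not the spouse of $d$. By Lemma \ref{high}, $d$ has a solo block. The frugal step dismisses $u$ or a doctor below $u$, hence an inferior doctor.
\item[(c)] $h$ is full, employs the spouse $u$ of $d$, who is high, and also employs the lowest-ranked doctor $w$ of $\nu(h)$. Since $dP_hw$, doctor $d$ has a solo block. The frugal step dismisses an inferior doctor or $w$. In the latter event $w$ becomes low, and she returns by (b), because $u$ is not her spouse.
\end{itemize}
Let $\ell(h)$ and $k(h)$ count the low and the high doctors in $\sigma(h)$. Let $\ell^*(h)$ and $k^*(h)$ count them in $\nu(h)$. The two sets contain the same settled doctors.

We claim that $\ell^*(h)\leq\ell(h)$. We may assume that $\nu(h)$ contains a low doctor $d$. By (a), $h$ is full at $\sigma$, so
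\[
\ell^*(h)+k^*(h)\leq \ell(h)+k(h).
\]
This proves the claim if $k(h)=0$. Otherwise, by (b), each high doctor in $\sigma(h)$ is the spouse of each low doctor in $\nu(h)$. Hence $k(h)=\ell^*(h)=1$. The lowest-ranked doctor $w$ of $\nu(h)$ differs from $d$ by Lemma \ref{high}, and is not settled by (c). So $w$ is high. Thus $k^*(h)\geq k(h)$, and the claim follows again.

By (a), every low doctor is employed at $\nu$, so $\sum_h\ell^*(h)$ counts all low doctors. The claim then gives $\ell^*(h)=\ell(h)$ for all $h$, and shows that every low doctor is employed at $\sigma$.

If $k(h)>0$, then $h$ is full at $\nu$ by Lemma \ref{high}. Hence $k(h)\leq k^*(h)$ for all $h$. Since $\sum_hk(h)$ counts all high doctors, equality holds throughout, and every high doctor is employed at $\nu$.
\end{proof}

We now define the measure of progress. Let $\Psi(\sigma)$ be the sum of the ranks of the inferior doctors at their hospitals. Let $\Theta(\sigma)$ be the sum, over households $c$, of the rank of $\sigma(c)$ in $P_c$. We order the pairs $\Phi(\sigma)=(\Psi(\sigma),\Theta(\sigma))$ lexicographically.

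\begin{remark}\label{closure}
By Lemma \ref{balance}, every unemployed doctor at $\bar\tau$ is settled. Hence $\bar\tau(d)\in\{\tau(d),\nu(d)\}$ for all $d$, and $\bar\tau(d)=\nu(d)$ if $\tau(d)=\lambda$. It follows that $\Psi(\bar\tau)\leq\Psi(\tau)$. If equality holds, then no inferior doctor, and so no high doctor, has changed position. In that case every doctor weakly prefers $\bar\tau$ to $\tau$.
\end{remark}

The next two lemmas give ways to lower $\Phi$.

\begin{lemma}\label{mix}
Let $\sigma$ be closed, and let $\tau(d)\in\{\sigma(d),\nu(d),\lambda\}$ for all $d$. Suppose $\tau(z)\neq\sigma(z)$ for some doctor $z$ who is unsettled at $\sigma$. Then $\Phi(\bar\tau)<\Phi(\sigma)$.
\end{lemma}

\begin{proof}
By Remark \ref{closure}, $\bar\tau$ arises from $\sigma$ by moving some unsettled doctors, including $z$, to their positions at $\nu$. If one of them is inferior at $\sigma$, then $\Psi$ falls. Otherwise all of them are low, so $\Psi$ is unchanged and $\Theta$ falls.
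\end{proof}

\begin{lemma}\label{ordinary}
Let $\sigma$ be closed, and let $\tau$ arise from $\sigma$ by frugally satisfying a block that is not joint. Then $\Phi(\bar\tau)<\Phi(\sigma)$.
\end{lemma}

\begin{proof}
Each hospital receives at most one newcomer. If she is inferior at $\tau$, then her hospital is full at $\nu$, and hence at $\sigma$ by Lemma \ref{balance}. It therefore dismisses a doctor ranked below her, who is inferior at $\sigma$. So no hospital's contribution to $\Psi$ rises, and the contribution falls whenever an inferior doctor arrives or leaves. Thus $\Psi(\bar\tau)\leq\Psi(\tau)\leq\Psi(\sigma)$.

Suppose both inequalities are equalities. The dismissed doctors outside the blocking household are then not high at $\sigma$. They end at their positions at $\nu$, so they weakly prefer $\bar\tau$ to $\sigma$. By Remark \ref{closure}, every doctor weakly prefers $\bar\tau$ to $\tau$. Hence, from $\sigma$ to $\bar\tau$, the blocking household gains and no doctor outside it loses. So $\Theta$ falls.
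\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We have $0\leq\Psi\leq|D|^2$ and $0\leq\Theta\leq|D|(|H|+1)^2$. It therefore suffices to show that from a closed unstable matching $\sigma$, some $O(|D|)$ frugal steps lead to a closed matching with smaller $\Phi$.

By Lemma \ref{ordinary}, we may assume that all blocks of $\sigma$ are joint. Take $c=\{f,m\}$, $h$, $w_1$ and $w_2$ as in Lemma \ref{joint}, and let the couple replace $w_1$ and $w_2$. Both dismissed doctors prefer $h$ to $\lambda$, since $\sigma$ has no solo block. So either of them can now return to $h$ by a frugal step that dismisses $m$. Below, the words settled, low and high refer to $\sigma$.

\medskip\noindent\emph{Case 1: some $z\in\{m,w_1,w_2\}$ is unsettled.} Choose $w_i\neq z$ and let $w_i$ replace $m$. Then let $f$ return to $\sigma(f)$, which she prefers to $h$ and which is $\lambda$ or has a vacancy. The result differs from $\sigma$ only in that $m$ and $w_{3-i}$ are unemployed. Since $\sigma(z)\neq\lambda$ by Lemma \ref{balance}, Lemma \ref{mix} applies.

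\medskip\noindent\emph{Case 2: $m$, $w_1$ and $w_2$ are settled.} We first show that $f$ is low. If $\nu(f)=h$, then $f$ is high, and Lemma \ref{balance} gives a high doctor in $\sigma(h)$. By Lemma \ref{high}, that doctor ranks below $w_2\in\nu(h)$, contrary to the choice of $w_2$. Hence $f,m\notin\nu(h)$ and $w_1,w_2\in\nu(h)$. By independence, $h$ prefers $\{f,m\}$ to $\nu(h)$. As $\nu$ is stable,
\[
\nu(c)\,R_c\,(h,h)\,P_c\,\sigma(c).
\]
Since $m$ is settled, $f$ is low.

Draw an arc from $\sigma(d)$ to $\nu(d)$ for each low doctor $d$. By Lemma \ref{balance}, this digraph has equal in-degree and out-degree at every vertex. So the arc of $f$ lies on a directed cycle. That is, there are distinct low doctors $z_1=f,z_2,\ldots,z_r$ with $\nu(z_i)=\sigma(z_{i+1})$ for $i<r$ and $\nu(z_r)=\sigma(f)$.

Let $w_1$ replace $m$ at $h$. Then let $z_r,z_{r-1},\ldots,z_1$ move to their positions at $\nu$, in this order. The first takes the vacancy that $f$ left at $\sigma(f)$, and each of the others takes the vacancy just created. These are solo blocks, including the last one, because $\nu(f)P_f\sigma(f)P_fh$. Lemma \ref{mix} applies with $z=f$.
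\end{proof}

Theorem \ref{t1} gives a uniform positive lower bound on the probability that random blocking stops within a fixed number of steps. This yields the following corollary.

\begin{cor}\label{random}
Suppose an uncontested stable matching exists, and let $\varepsilon>0$. Consider a random path on which, after any history, each available frugal step has probability at least $\varepsilon$. From every matching, this path reaches a stable matching with probability one.
\end{cor}

\section{Conditions on preferences for convergence}\label{s5}
We now turn to the two conditions of \cite{KRS}. We need only the following consequences of them, which hold for each hospital $h$ and each couple $c=\{f,m\}$, with either member in the role of $f$.
\begin{itemize}
\item[(E)] Under \emph{extreme-altruism}: if $\kappa_h\leq|D|-2$, $aP_fh$ and $aR_f\lambda$, then $c$ prefers having $f$ at $a$ and $m$ at $\lambda$ to $(h,h)$.
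\item[(V)] Under \emph{aversion to couple diversity}: if $m\in D_h$, $fP_hd_1P_hd_2P_hm$, and $h$ ranks more than $\kappa_h$ doctors above $m$, then $\{d_1,d_2\}P_h\{f,m\}$.
\end{itemize}

Our next theorem says that each condition guarantees convergence as well as existence. The proof follows the plan of \cite{KK}: we first remove the blocks that use filled posts, and then fill vacancies one at a time. The steps need not be frugal.

\begin{theorem}\label{t2}
\begin{itemize}
\item[(i)] From every matching, a path of $O(|D|^2+|D||H|^2)$ steps leads to a matching all of whose blocks are joint.
\item[(ii)] If the couples satisfy extreme-altruism, or the hospitals satisfy aversion to couple diversity, then that matching is stable.
\end{itemize}
\end{theorem}

\begin{proof}
{[Part (i)]} Label the posts of each hospital and put its doctors in distinct posts. A \emph{proposal} of a household at $\sigma$ gives each member either $\lambda$ or a post, subject to three conditions. The posts are distinct and belong to hospitals that find their recipients acceptable. Each is vacant or is held by a doctor ranked weakly below its recipient. Finally, the household prefers the induced assignment to its assignment at $\sigma$. Every block that is not joint gives a proposal, so it suffices to reach a matching without proposals.

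A proposal is \emph{tidy} if a member who stays at her hospital keeps her post. A tidy proposal is a block, which we satisfy by dismissing the holders of the posts that newcomers take. Any proposal can be made tidy without using a further vacant post. Indeed, give the staying member $y$ her own post. If her spouse was to receive it, then he ranks above $y$ and can take the post meant for $y$.

Call a matching \emph{quiet} if each of its proposals uses a vacant post. While the matching is not quiet, satisfy a tidy proposal that uses no vacant post. Each such step lowers the sum of the ranks of all employed doctors. So we reach a quiet matching within $|D|^2$ steps.

Let $\sigma$ be quiet and have a proposal. If this proposal uses two vacant posts, a member who gains can move alone. Hence some proposal uses exactly one vacant post $v$, say at hospital $g$. Among the proposals of all households whose only vacant post is $v$, consider those in which the recipient $d$ of $v$ is best for $g$. Among these, choose a proposal $\alpha$ that is best for the household of $d$.

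We have $\sigma(d)\neq g$. Otherwise, since $\sigma$ is quiet, $\alpha$ must give the post of $d$ to her spouse. He then ranks above $d$ at $g$, and exchanging their posts contradicts the choice of $d$.

Suppose $d$ has a spouse $x$. He does not lose under $\alpha$, since keeping him in place would give a better proposal. If he stays at his hospital, we let him keep his post. If he gains, he takes the post of $d$, since otherwise he could move alone without using a vacant post. Thus $\alpha$ is tidy, and satisfying it gives a matching $\sigma'$ in which no other household has moved.

We claim that $\sigma'$ is quiet. Apart from $v$, each post filled at $\sigma'$ is filled at $\sigma$ by a weakly worse doctor. No household is worse off at $\sigma'$. So a proposal $\beta$ at $\sigma'$ without vacant posts is also a proposal at $\sigma$, where it must use $v$ and no other vacant post. Its recipient of $v$ ranks weakly above $d$, and therefore is $d$. But then $\beta$ is better than $\alpha$, a contradiction.

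Each such step helps one household and leaves the others in place. So within $|D|(|H|+1)^2$ steps no proposal remains.

\medskip\noindent[Part (ii)] Suppose the final matching $\mu$ has a block, and apply Lemma \ref{joint}. Since $h$ is full without $f$ and $m$, we have $\kappa_h\leq|D|-2$. Since there is no solo block, $\mu(f)R_f\lambda$ and $\mu(m)R_m\lambda$. So (E) gives $\mu(c)R_c(\mu(f),\lambda)P_c(h,h)$, a contradiction. Further, $h$ ranks $f$ and all of $\mu(h)$ above $m$. So (V) gives $\{w_1,w_2\}P_h\{f,m\}$, again a contradiction.
\end{proof}

\section{Convergence with individual moves and arbitrary coalitions}\label{s6}
In Example \ref{e2}(A), the trap persists because $x$ does not take the post of $y$. We now let every doctor pursue her claims as a single would. We also admit larger coalitions. For instance, two hospitals may each hire the highly ranked member of one couple and the low-ranked member of another.

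In an \emph{individual move}, a doctor with a claim on $h$ moves to $h$. If $h\in H$, she takes a vacancy or replaces a lower-ranked doctor, who becomes unemployed. The replaced doctor may be her spouse, and replacement is allowed even if $h$ has a vacancy. The initial dismissals of unacceptable doctors also count as individual moves.

\begin{definition}
A \emph{coalition} $K$ is a set of households and hospitals. It \emph{deviates} from $\sigma$ to $\rho\neq\sigma$ if each of its members strictly prefers $\rho$ to $\sigma$ and, for each $d$ with $\rho(d)\neq\sigma(d)$,
\begin{itemize}
\item[(i)] if $\rho(d)\in H$, then $K$ contains both $\rho(d)$ and the household of $d$;
\item[(ii)] if $\rho(d)=\lambda$, then $K$ contains $\sigma(d)$ or the household of $d$.
\end{itemize}
Given a family $\mathcal K$ of coalitions, a matching is \emph{$\mathcal K$-stable} if it is pairwise stable and no member of $\mathcal K$ can deviate from it.
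\end{definition}

Members of a coalition may keep partners outside it. So, if $\mathcal K$ contains all coalitions, $\mathcal K$-stability is a version for couples of setwise stability \cite{So}. A hospital that hires must gain, so deviations never introduce unacceptable doctors.

The following theorem says that, for these moves, existence is enough for convergence.

\begin{theorem}\label{t3}
Let $\mathcal K$ be closed under subsets, and suppose a $\mathcal K$-stable matching exists. Then from every matching, a sequence of $O(|D|^4|H|^2)$ individual moves and deviations by members of $\mathcal K$ leads to a $\mathcal K$-stable matching. Deviations are needed only at pairwise stable matchings.
\end{theorem}

We need one more lemma. Let $\pi$ be pairwise stable and let $\tau$ be a matching. The digraph $G(\tau,\pi)$ has an arc from $\tau(d)$ to $\pi(d)$ for each doctor $d$ with $\tau(d)\neq\pi(d)$. Each occurrence of $\lambda$ is a separate vertex. We identify arcs with doctors, and call them low or high as in Section \ref{s4}, with $\pi$ in place of $\nu$. By pairwise stability, a high doctor works at a hospital $h$ that is full at $\pi$ and ranks her below all of $\pi(h)$.

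A \emph{component} is a weakly connected component with at least one arc. It is \emph{tight} if all its vertices are hospitals that are full at $\tau$. It is \emph{locked} if it is tight and its doctors are all low or all high. At a hospital $h$, the in-degree minus the out-degree is $|\pi(h)|-|\tau(h)|$. In a tight component these numbers are nonpositive and sum to zero, so they all vanish.

\begin{lemma}\label{trail}
Let $B$ be a component of $G(\tau,\pi)$ that is not locked. Then a sequence of individual moves, each taking a doctor $d$ of $B$ to $\pi(d)$, brings all doctors of $B$ to their positions at $\pi$. No doctor makes two moves, and no doctor outside $B$ is affected. After each move, no component formed by the remaining doctors of $B$ is tight.
\end{lemma}

\begin{proof}
Call a directed trail $d_1,\ldots,d_r$ \emph{open} if $d_1$ is low and $\pi(d_r)$ is $\lambda$ or has a vacancy reserved for this trail. We first partition the arcs into open trails.

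Suppose some vertex of $B$ has unequal in-degree and out-degree. By Euler's theorem, the arcs split into trails so that each vertex starts as many trails as its excess out-degree and ends as many as its excess in-degree. A hospital has at least as many vacancies as its excess in-degree. Each trail starts at $\lambda$ or at a hospital that is not full at $\pi$, so its first doctor is low. Hence the trails are open.

Otherwise $B$ has an Euler circuit and contains no copy of $\lambda$. If a hospital of $B$ has a vacancy at $\tau$, it also has one at $\pi$, and the circuit started there is open. If there is no vacancy, then $B$ is tight but not locked. So the circuit contains a low doctor $d$ followed by a high doctor $d'$. Let $d$ replace $d'$. The rest of the circuit is an open trail: it starts with $d'$, who is now unemployed and low, and it ends at the vacancy left by $d$.

Now take an open trail $d_1,\ldots,d_r$, and let $d_i$ be its last low doctor. If $i=r$, she moves to $\lambda$ or to the reserved vacancy. If $i<r$, she replaces the high doctor $d_{i+1}$. The trail $d_1,\ldots,d_{i-1}$ is empty or open, because we can reserve the vacancy left by $d_i$. If $i<r$, then either the unemployed doctor $d_{i+1}$ is low and $d_{i+1},\ldots,d_r$ is open, or $i+1=r$ and $\pi(d_r)=\lambda$, so that her arc disappears.

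We repeat this until no arc remains. After each move, every remaining arc lies on an open trail. Its component therefore contains $\lambda$ or a vacancy, and is not tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Fix a $\mathcal K$-stable matching $\nu$. We use the notions of Section \ref{s4}, except that a doctor is now settled by one individual move. High doctors are inferior because $\nu$ is pairwise stable. Case (b) in the proof of Lemma \ref{balance} now covers spouses too. So $k(h)=0$ whenever $\ell^*(h)>0$, and that proof needs neither case (c) nor the second assertion of Lemma \ref{high}. Hence Lemma \ref{balance}, Remark \ref{closure} and Lemma \ref{mix} remain valid.

Let $\sigma$ be closed and not $\mathcal K$-stable. As before, it suffices to reach a closed matching with smaller $\Phi$ in $O(|D|)$ moves. If some doctor has a claim, let her move, replacing the lowest-ranked doctor if the hospital is full and nobody otherwise. The proof of Lemma \ref{ordinary} applies, with this doctor in place of the blocking household.

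So assume that $\sigma$ is pairwise stable. Among the deviations from $\sigma$ by members of $\mathcal K$, choose one that changes the positions of the fewest doctors. Let $K$ be its coalition and $\rho$ its outcome. Put $U=\{d:\sigma(d)\neq\nu(d)\}$.

\medskip\noindent\emph{Claim 1. Each tight component $B$ of $G(\rho,\sigma)$ has at least two low doctors and at least one high doctor, relative to $\sigma$.}

The component contains at least two hospitals. Each of them hires as many doctors as it loses, and hires at least one. So each belongs to $K$ and gains. A hospital whose newcomers were all high would lose, since they rank below all its doctors at $\sigma$. Hence each hospital of $B$ has a low newcomer.

Suppose all doctors of $B$ are low. Return them to their positions at $\sigma$, and call the resulting matching $\rho'$. Every household weakly prefers $\rho'$ to $\rho$, and the hospitals outside $B$ are unaffected. Also $\rho'\neq\sigma$, because $K$ contains a household and this household prefers $\rho'$ to $\sigma$. Thus $K$ without the hospitals of $B$ deviates to $\rho'$. This coalition is in $\mathcal K$, contrary to the choice of $\rho$.

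\medskip\noindent\emph{Claim 2. Some $d\in U$ has $\rho(d)\neq\sigma(d)$.}

Otherwise, every doctor whose position changes has the same position at $\sigma$ and $\nu$. Make the same changes at $\nu$. By Lemma \ref{balance}, capacities are respected. Each hospital in $K$ hires and loses the same doctors as before, so it gains by independence. A household in $K$ all of whose members change position faces the same comparison as before. A couple in $K$ in which only one member changes position gains by responsiveness. So $K$ deviates from $\nu$, a contradiction.

\medskip
Let $K$ deviate to $\rho$. By Claim 1 and Lemma \ref{trail}, at most $|D|$ individual moves lead from $\rho$ back to $\sigma$. We follow this sequence only up to the last matching $\tau$ at which some $z\in U$ has $\tau(z)\neq\sigma(z)$. Such a matching exists by Claim 2. All doctors of $U$ are employed at $\sigma$, so they can regain their positions only by their own moves. Hence $z$ is unique, and the next move would be hers. In particular, $z$ is low in $G(\tau,\sigma)$.

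We compare $G(\tau,\sigma)$ with $G(\tau,\nu)$. Each doctor $d\neq z$ of $G(\tau,\sigma)$ has $\sigma(d)=\nu(d)$. So she has the same arc in both digraphs, and is low in both or high in both. Each doctor of $U\setminus\{z\}$ has the same arc in $G(\tau,\nu)$ as in $G(\sigma,\nu)$. By Lemma \ref{balance}, the arc of $z$ in $G(\sigma,\nu)$ lies on a directed cycle. The rest of this cycle joins $\nu(z)$ to $\sigma(z)$ in $G(\tau,\nu)$. Moreover, $\tau(z)$ equals $\nu(z)$ or is joined to it by the arc of $z$. Therefore the vertices of each component $B$ of $G(\tau,\sigma)$ lie in a single component $B'$ of $G(\tau,\nu)$.

No such $B'$ is locked. If $B$ is not tight, neither is $B'$. If $B$ is tight, then by the last assertion of Lemma \ref{trail} it is a component of $G(\rho,\sigma)$ in which no move has been made. By Claim 1, it contains a high doctor and a low doctor, both different from $z$. So does $B'$.

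Apply Lemma \ref{trail}, with $\pi=\nu$, to each of these components $B'$. After at most $|D|$ moves, every doctor $d$ is at $\sigma(d)$ or $\nu(d)$, and $z$ is at $\nu(z)$. Lemma \ref{mix} completes the proof.
\end{proof}

Following Haake and Klaus \cite{HK}, call a matching \emph{double stable} if it is both stable and pairwise stable.

\begin{cor}
If a double stable matching exists, then from every matching a sequence of $O(|D|^4|H|^2)$ individual moves and joint blocks leads to a double stable matching.
\end{cor}

\begin{proof}
Let $\mathcal K$ consist of the coalitions with at most one household and at most one hospital. Consider a block or a deviation by a member of $\mathcal K$ at a pairwise stable matching. No hospital gains by dismissals alone, so some doctor gains. She joins a full hospital that ranks her below all its doctors. That hospital can gain only if her spouse is also a newcomer there. So the blocks and these deviations are both exactly the joint blocks. Hence $\mathcal K$-stability is double stability, and Theorem \ref{t3} applies.
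\end{proof}

\section{Concluding remarks}\label{s7}
In the model of \cite{KRS}, a market that has a stable matching can be trapped only if each of its stable matchings has a contested hospital and both conditions of \cite{KRS} fail. If doctors may also act on their own, the only obstacle to convergence is that no matching is immune to the permitted moves. This holds for any family of coalitions closed under subsets. As in Corollary \ref{random}, Theorems \ref{t2} and \ref{t3} give convergence with probability one when every permitted move has probability bounded away from zero.

Our bounds concern the length of some path. They do not bound the expected duration of random blocking, which can be exponential even in marriage markets \cite{Ack}. The paths in Theorems \ref{t1} and \ref{t3} are constructed from a given matching $\nu$, so they are not algorithms for finding one. They also need not end at $\nu$. Rudov \cite{Ru} studies which stable matchings can be reached in marriage markets. Finally, the conditions in Theorems \ref{t1} and \ref{t2} are only sufficient. We do not characterize all profiles at which the blocks of Definition \ref{block} alone lead to stability from every matching.

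\end{document}
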